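# Dynamic Pricing in Smart Grids under Thresholding Policies: A 3/7 Law for Matching Demand to Supply

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how closely a common electricity price can make demand follow supply when consumers use threshold policies, and we answer up to constant factors. Suppose that consumers arrive at a Poisson rate of order $\alpha\ge1$ for each of $N$ deadlines, and that arrivals minus supply have mean zero and variance $\sigma^2$. We prove that the optimal mean squared error is $\Theta(\min\{\sigma^2,\alpha^{6/7}\sigma^{8/7}\})$ on every horizon of at least $N$ periods. For a constant supply, optimal pricing thus leaves a fraction $\Theta(\min\{1,(\alpha/N)^{3/7}\})$ of the error of uniform pricing. A simple online heuristic attains the bound, and the lower bound holds even when all future arrivals and supplies are known.

## I. Introduction

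Flexible loads can absorb fluctuations that would otherwise be covered by reserve generation. Prices are an attractive way to use this flexibility, because they leave every decision to the consumer. However, consumers with the same deadline react to a price in the same way, so postponed demand returns in blocks that the provider cannot split.

Z. Almahmoud et al. [1] showed how to compute prices that minimize the mean squared error (MSE) between demand and supply in such a system. In this work, we ask how large that minimum is in their Poisson model, and whether approaching it requires knowledge of the future.

The following informal calculation explains the answer. A backlog of up to $B$ waiting consumers acts as a buffer, which can reduce the MSE from $\sigma^2$ to about $\sigma^4/B^2$. While it waits, the backlog merges into blocks of size about $\Delta=\sqrt{\alpha B}$. Usually these blocks do no harm, since they are hidden behind small groups of more urgent new arrivals. They are exposed only when a certain random walk reaches a new minimum, which happens in a fraction $\Delta/\sigma$ of the periods. Each exposure costs about $\Delta^2$. This suggests an MSE of order

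$$
\min_B\Big\{\frac{\sigma^4}{B^2}+\frac{(\alpha B)^{3/2}}{\sigma}\Big\}=\Theta\big(\alpha^{6/7}\sigma^{8/7}\big).
$$

We prove that this order is correct. The main difficulty is to show that a provider who knows the future cannot time the blocks so that they happen to fit the supply.

## II. Literature Review

### A. Pricing under Threshold Policies

M. Ohannessian et al. [2] modeled deadline-constrained consumers by threshold policies and estimated their aggregate response from prices and consumption.

The closest work to ours is [1]. Its authors proposed the Greedy and Sliding-Window heuristics, together with exact algorithms whose runtime is exponential in $N$. They analyzed uniform pricing for the peak demand. For the MSE, they evaluated the quality of the heuristics experimentally.

O. Dalkilic, A. Eryilmaz, and X. Lin [3] studied the fluctuations caused by opportunistic consumers who face a common price. Their remedies change the tariff, by perturbing individual prices or by charging for changes in consumption. We keep the single price.

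### B. Load Smoothing

Y. Nakahira, A. Ferragut, and A. Wierman [4] found the distributed scheduler of least variance for Poisson jobs with deadlines. Their scheduler sets the service rate of each job, so no blocks arise.

R. Berry and R. Gallager [5] established an inverse-square trade-off between buffering and convex cost. M. Lifshits and E. Setterqvist [6] studied the energy needed to stay within a fixed distance of a Brownian path, and found an optimal adaptive rule with a tangent-shaped drift. Our heuristic combines a discrete version of that drift with the error feedback of sigma-delta modulation [7].

The records used in our lower bound are related to the frontier that B. Doytchinov, J. Lehoczky, and S. Shreve [8] used to analyze earliest-deadline-first queues.

### C. Our Contribution

We determine the order of the optimal MSE, uniformly in the arrival rate, the maximum deadline, the supply variance, and the horizon (Theorems IV.4 and V.5). To our knowledge, this order was not known for either online or offline pricing. We also compare it with uniform pricing, with pricing based on meter readings alone, and with direct load control (Theorem VI.1).

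## III. System Model

### A. Problem Formulation

We use the model of [1] with homogeneous unit demands. The system starts empty. In period $k\in\{1,\dots,K\}$, there are $A_n(k)$ arrivals with deadline $k+n-1$, for $n=1,\dots,N$. Let $A(k)=\sum_nA_n(k)$.

A waiting consumer with time to go $t$ consumes if the price is at most $\tau_t$, where $\tau_1>\dots>\tau_N$. Prices do not exceed $\tau_1$, so it suffices to choose them among the thresholds. As in [1], consumption after period $K$ is not counted.

Let $u_k$ be the consumption, $S(k)$ the supply, and $X_k$ the number of consumers still waiting after period $k$. Put

$$
e_k=u_k-S(k),\qquad \xi_k=A(k)-S(k),\qquad \mathcal E=\sum_{k=1}^Ke_k^2 .
$$

The objective is to minimize the MSE, $\mathcal E/K$. The backlog satisfies

$$
X_k=X_{k-1}+\xi_k-e_k. \tag{1}
$$

An *online* algorithm sees the arrivals and supplies up to and including the current period. The *optimal* algorithm minimizes $\mathcal E$ with all of them known.

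We call the consumers with deadline $b+N-1$ *cohort $b$*. An arrival counted in $A_n(i)$ joins cohort $i+n-N$, so cohort $b$ receives arrivals in the periods $b,\dots,b+N-1$. Posting $\tau_t$ in period $k$ serves exactly the waiting members of the cohorts $b\le h_k$, where $h_k=k+t-N$. We call $h_k\in[k-N+1,k]$ the *cut*.

### B. Assumptions

The $A_n(k)$ are independent Poisson variables with means $\alpha_n$. We assume that $K\ge N$ and $1\le\alpha\le\alpha_n\le\kappa\alpha$ for a constant $\kappa$. Let $\mu=\sum_n\alpha_n$.

The supplies are i.i.d. and independent of the arrivals, with mean $\mu$, variance $\rho^2$, and values in $[\mu/2,3\mu/2]$. They are either constant or have a log-concave density, such as a uniform or truncated normal density. Let $\sigma^2=\mu+\rho^2$.

Throughout, $c$ and $C$ denote positive constants that depend only on $\kappa$. In particular, $N$ is not treated as a constant.

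### C. Preliminaries

Let $\varepsilon=(\alpha/\sigma)^{2/7}$, so that

$$
\alpha^{6/7}\sigma^{8/7}=\sigma^2\varepsilon^3=\alpha^2\varepsilon^{-4}.
$$

We call $\varepsilon$ *small* if it is below a suitable constant $\varepsilon_0(\kappa)$. The assumptions give

$$
\alpha=\sigma\varepsilon^{7/2},\quad \sigma\le2\mu,\quad K\ge N\ge\frac{\varepsilon^{-7/2}}{2\kappa},\quad \alpha\varepsilon^{-2}\ge N^{2/7}. \tag{2}
$$

A log-concave density of variance $\rho^2$ is at most $1/\rho$, and its mass farther than $x\rho$ from the mean is at most $e^{1-x}$ [9, Section 5]. Together with the Poisson moment generating function, this gives $E\exp(c|\xi_k|/\sigma)\le C$.

For $J\le N$, let $P_i^J=\sum_{n>N-J}A_n(i)$. This counts the arrivals of period $i$ that join cohorts $b>i-J$. Its mean $\Delta_J$ lies in $[\alpha J,\kappa\alpha J]$. We write $\sum_{(j,k]}$ for a sum over $j<i\le k$.

A period $k$ is a *ladder time* of a sequence $(\zeta_i)$ if $\sum_{(j,k]}\zeta_i<0$ for all $0\le j<k$. It is *$y$-exceptional* for a sequence $(x_i)$ if $|\sum_{(j,k]}x_i|>y(k-j)$ for some $0\le j<k$. The next two estimates are standard, and are proved in the appendix.

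**Lemma III.1.** *Let $J\le N/(2\kappa)$, and let $\zeta_i$ be $\xi_i-P_i^J$ shifted by a constant so as to have mean $-\delta\sigma$, where $0<\delta\le1/2$. The probability $p_k$ that $k\ge1$ is a ladder time satisfies*

$$c\delta\le p_k\le C(\delta+k^{-1/2}).$$

*The gaps $g$ between successive ladder times, starting from $0$, are i.i.d. with $E\log(1+g)\le C$.*

**Lemma III.2.** *At most $y^{-2}\sum_{i\le K}x_i^2$ periods $k\le K$ are $y$-exceptional for $(x_i)$.*

## IV. The Backlog-Tracking Heuristic

In this section, we describe an online heuristic and bound its expected MSE.

### A. Algorithm Description

The heuristic keeps a reference backlog $Z_k$, which absorbs the imbalance $\xi_k$ and is pushed away from the ends of an interval $(0,B)$. The push is

$$
\vartheta(z)=-a\cot(\pi z/B),\qquad a=\pi\gamma\sigma^2/B,
$$

where $\gamma$ is a large constant fixed in Lemma IV.1. The function $\vartheta$ increases from $-\infty$ to $\infty$ on $(0,B)$ and satisfies

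$$
\vartheta'=\frac{a^2+\vartheta^2}{\gamma\sigma^2},\qquad \vartheta(z)\ge-\frac{\gamma\sigma^2}{z}. \tag{3}
$$

> **Algorithm 1: Backlog-Tracking Heuristic**
>
> **input:** $\alpha$, $\sigma$, the thresholds, and the arrivals and supplies as they occur
>
> **output:** prices $\lambda(1),\dots,\lambda(K)$
>
> 1. Set $B=\sigma\varepsilon^{-3/2}$ and $Z_0=0$.
> 2. For $k=1$ to $K$:
>    - Let $Z_k\in(0,B)$ solve $Z_k+\vartheta(Z_k)=Z_{k-1}+\xi_k$.
>    - Let $\lambda(k)$ be the highest threshold that leaves at most $Z_k$ consumers waiting.

Such a price exists, because $\tau_N$ leaves nobody waiting. Each period takes $O(N)$ operations and the solution of one monotone scalar equation.

### B. Theoretical Analysis

Let $\theta_k=\vartheta(Z_k)$ and $q_k=Z_k-X_k\in[0,B]$. By (1),

$$
e_k=\theta_k+q_k-q_{k-1}. \tag{4}
$$

We first bound the smoothing error $\theta_k$.

**Lemma IV.1.** *For every $B>0$,* $\sum_{k\le K}E\theta_k^2\le Ka^2+C\sigma^2\log(2+B/\sigma)$.

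*Proof.* Define $f$ on $\mathbb R$ by $f(z+\vartheta(z))=\vartheta(z)$. Let $F(x)=\int_{B/2}^xf\ge0$ and $m=\sqrt{a^2+f^2}$. By (3),

$$
0<f'\le\min\Big\{1,\frac{m^2}{\gamma\sigma^2}\Big\},\qquad |m'|\le f'\le\frac{m}{\sqrt\gamma\,\sigma}.
$$

Hence $m(z+x)\le m(z)\exp(|x|/(\sqrt\gamma\sigma))$. For a sufficiently large constant $\gamma$, Taylor's formula gives

$$
EF(z+\xi_k)\le F(z)+\frac{m(z)^2}{2\gamma\sigma^2}E\big[\xi_k^2e^{2|\xi_k|/(\sqrt\gamma\sigma)}\big]\le F(z)+\frac{m(z)^2}{4}.
$$

Let $W_k=Z_{k-1}+\xi_k$. Then $\theta_k=f(W_k)$ and $Z_k=W_k-\theta_k$. Since $0<f'\le1$, we have $F(Z_k)\le F(W_k)-\theta_k^2/2$ and $|f(Z_k)|\le|\theta_k|$. Therefore

$$
EF(W_{k+1})\le EF(W_k)+(a^2-E\theta_k^2)/4 .
$$

Summing gives $\sum_kE\theta_k^2\le Ka^2+4EF(\xi_1)$, and $EF(\xi_1)\le F(0)+\sigma^2/2$.

For $0<x\le B/2$, (3) gives $|f(x)|\le\gamma\sigma^2/(x+|f(x)|)$. Thus $|f(x)|\le\min\{\sqrt\gamma\sigma,\gamma\sigma^2/x\}$, and $F(0)\le C\sigma^2\log(2+B/\sigma)$. ∎

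In the next two lemmas, $\varepsilon$ is small and $B=\sigma\varepsilon^{-3/2}=\alpha\varepsilon^{-5}$. Lemma IV.1 and (2) then give

$$
\sum_kE\theta_k^2\le C\sigma^2\varepsilon^3K. \tag{5}
$$

Let $w_k$ be the number of members of cohort $h_k$ served in period $k$. Let $r_k=(Z_k-X_{k-1}-A(k))^+$, with $r_0=0$. If $\lambda(k)\ne\tau_1$, the next higher threshold was rejected, so

$$
Z_k<X_k+w_k. \tag{6}
$$

If $\lambda(k)=\tau_1$, then $X_k+w_k=X_{k-1}+A(k)$. In both cases, $q_k\le w_k+r_k$.

The *depth* of the cut is $d_k=k-h_k+1$. Its *age* $s_k$ is the largest $s\le\min\{k,d_k\}$ such that $h_i<h_k$ for all $k-s<i<k$. Thus $w_k$ is the number of arrivals to cohort $h_k$ in $(k-s_k,k]$.

Let $s_*=\lceil\varepsilon^{-2}\rceil$. Let $\mathcal G_k$ be the event that, for every cohort and every interval $I$ of its arrival periods within $(k-2N,k]\cap[1,k]$, the number of its arrivals during $I$ is

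- at most $2\kappa\alpha\max\{|I|,s_*\}$, and
- at least $\alpha|I|/2$ if $|I|\ge s_*$.

By Chernoff bounds and (2),

$$
\Pr(\mathcal G_k^c)\le CN^3\exp(-cN^{2/7})\le CN^{-2}\le C\varepsilon^7. \tag{7}
$$

**Lemma IV.2.** *On $\mathcal G_k$, every period $i\in(k-N,k]$ has $s_i\le4\varepsilon^{-5/2}$, and has $d_is_i\le12\varepsilon^{-5}$ if $s_i\ge4s_*$. Moreover,* $\sum_kr_k^2\mathbf 1_{\mathcal G_k}\le C\sum_k\theta_k^2$.

*Proof.* Suppose that $s_i\ge4s_*$, and let $s=\lfloor s_i/2\rfloor$. After period $i-1$, each cohort $b\in[h_i,i-s]$ still holds all its arrivals from $[i-s,i-1]$. There are $d_i-s\ge d_i/2$ such cohorts, and each holds at least $\alpha s/2\ge\alpha s_i/6$ consumers. Hence $\alpha d_is_i/12\le X_{i-1}\le B$. This bounds $d_is_i$, and it bounds $s_i$ because $s_i\le d_i$. If $s_i<4s_*$, the bound on $s_i$ holds because $\varepsilon$ is small.

It follows that $w_i\le8\kappa\sigma\varepsilon\le\mu/8$ in these periods. Note that $r_i=(q_{i-1}-S(i)-\theta_i)^+$. For $\max\{1,k-N+2\}\le i\le k$, there are therefore two cases.

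- If $\theta_i\ge-\mu/4$, then $r_i\le(r_{i-1}-\mu/8)^+$.
- If $\theta_i<-\mu/4$, then (3) gives $r_i\le Z_i\le\gamma\sigma^2/|\theta_i|\le16\gamma\mu$.

We have $r_0=0$ and always $r_i\le B\le(N-1)\mu/8$. So $r_k>0$ requires the second case to occur. Its last occurrence $i$ then satisfies $k-i\le128\gamma$ and $r_k\le16\gamma\mu\le64\gamma|\theta_i|$. Summing over $k$ proves the last claim. ∎

The next lemma shows that the cut rarely falls on an old block.

**Lemma IV.3.** *For every integer $s\in[4s_*,4\varepsilon^{-5/2}]$,*

$$
\sum_{k\le K}\Pr(\mathcal G_k,\ s_k\ge s)\le C\varepsilon^{-3/2}K/s .
$$

*Proof.* Let $J=\lfloor12\varepsilon^{-5}/s\rfloor$. Then $\varepsilon^{-5/2}\le J\le3\varepsilon^{-3}\le N/(2\kappa)$, and so $\Delta_J\ge\sigma\varepsilon$.

On the event in question, Lemma IV.2 gives $d_k\le J<N$. Hence $\lambda(k)\ne\tau_1$, and (6) applies. The quantity $X_k+w_k$ counts the members of cohorts $b\ge h_k$ who are present in period $k$. Any of them who arrived in period $i$ is counted in $P_i^J$. Consequently, for all $0\le j<k$,

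$$
Z_k<X_k+w_k\le Z_j+\sum_{(j,k]}P_i^J .
$$

Equivalently, $\sum_{(j,k]}(\xi_i-P_i^J)<\sum_{(j,k]}\theta_i$. So either $k$ is $\sigma\varepsilon$-exceptional for $(\theta_i)$, or it is a ladder time of $(\xi_i-P_i^J-\Delta_J)$.

By Lemma III.2 and (5), the expected number of periods of the first kind is at most $C\varepsilon K$. For the second kind, apply Lemma III.1 with $\delta=2\Delta_J/\sigma\le24\kappa\varepsilon^{-3/2}/s$. It gives at most $C(\delta K+\sqrt K)$ periods in expectation. Finally, $\sqrt K\le\varepsilon K$ and $\varepsilon\le4\varepsilon^{-3/2}/s$. ∎

**Theorem IV.4.** *The expected MSE of the Backlog-Tracking heuristic is at most $C\min\{\sigma^2,\alpha^{6/7}\sigma^{8/7}\}$.*

*Proof.* If $\varepsilon$ is not small, then $B\le C\sigma$. By (1), $|e_k|\le|\xi_k|+B$, which suffices.

If $\varepsilon$ is small, Lemmas IV.2 and IV.3 give

$$
\sum_kE[s_k^2\mathbf 1_{\mathcal G_k}]\le16s_*^2K+\sum_{s\le4\varepsilon^{-5/2}}2s\cdot\frac{C\varepsilon^{-3/2}K}{s}\le C\varepsilon^{-4}K .
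$$

On $\mathcal G_k$ we have $q_k\le2\kappa\alpha\max\{s_k,s_*\}+r_k$, and elsewhere $q_k\le B$. By (5), (7), and Lemma IV.2,

$$
\sum_kEq_k^2\le C(\alpha^2\varepsilon^{-4}+\sigma^2\varepsilon^3+B^2\varepsilon^7)K\le C\sigma^2\varepsilon^3K .
$$

The theorem follows from (4) and (5). ∎

## V. A Lower Bound for the Optimal Algorithm

In this section, the prices may depend on all arrivals and supplies. We show that a price sequence with a small error must often cut at large blocks, and that it cannot do so cheaply. Except in Lemma V.1 and Theorem V.5, $\varepsilon$ is small.

### A. Graph Representation

Let $M=\lceil\varepsilon^{-5/2}\rceil$. A period $k$ is a *record* if $h_k\ge h_i$ for all $i<k$. A record is *deep* if $k\ge M$ and $h_k\le k-M$.

Let $G(k,b)$ be the number of arrivals up to period $k$ in cohorts at most $b$. At a record, the total consumption does not depend on the earlier prices:

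$$
u_1+\dots+u_k=G(k,h_k). \tag{8}
$$

We form a directed graph whose vertices are the pairs $(k,b)$ with $M\le k\le K$ and $k-N+1\le b\le k-M$. There is an edge from $(k',b')$ to $(k,b)$ whenever $k'<k$ and $b'\le b$. Its *length* is $g=k-k'$, and its *error* is

$$
V=G(k,b)-G(k',b')-\sum_{(k',k]}S(i).
$$

A source, for which $k'=0$ and $G=0$, is joined to every vertex.

Any set of deep records of a price sequence defines a path from the source. By (8), each edge of this path has $V=\sum_{(k',k]}e_i$. The Cauchy–Schwarz inequality then gives

$$
\sum_{\text{edges}}V^2/g\le\mathcal E. \tag{9}
$$

We control all paths at once by a first-moment argument, based on the following estimate.

**Lemma V.1.** *Let $\Sigma$ be a sum of one or more supplies, and let $\Pi_\nu$ be an independent Poisson variable with mean $\nu$. Let the points of $\Lambda\subset[0,\infty)$ be at least $d$ apart. For every $t\ge1$,*

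$$
\sum_{\nu\in\Lambda}E\exp\big(-(\Pi_\nu-\Sigma)^2/t^2\big)\le\frac{Ct}{\min\{d,\sigma\}}.
$$

*Proof.* Convolution preserves log-concavity, so $\psi(x)=E\exp(-(x-\Sigma)^2/t^2)$ is unimodal. Its integral is $\sqrt\pi t$, and hence $\sum_{n\ge0}\psi(n)\le1+\sqrt\pi t\le3t$.

The summand in the lemma is $\phi(\nu)=e^{-\nu}\sum_n\psi(n)\nu^n/n!$, and

$$
e^{\nu}\phi'(\nu)=\sum_n(\psi(n+1)-\psi(n))\frac{\nu^n}{n!}.
$$

These coefficients change sign at most once, from positive to negative. After division by a suitable power of $\nu$, the series is therefore nonincreasing. Thus $\phi$ is unimodal, and

$$
\sum_{\nu\in\Lambda}\phi(\nu)\le\frac1d\int_0^\infty\phi+2\max\phi\le\frac{3t}{d}+2\max\phi .
$$

For $n\ge\mu/4$, we have $\Pr(\Pi_\nu=n)\le n^{-1/2}\le2/\sqrt\mu$. For $n<\mu/4$, the bound $\Sigma\ge\mu/2$ gives $\psi(n)\le\exp(-\mu^2/(16t^2))\le4t/\mu$. Hence $\max\phi\le10t/\sqrt\mu$.

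If $\rho>0$, the density of $\Sigma$ is at most $1/\rho$, so also $\max\phi\le\sqrt\pi t/\rho$. Together these bounds give $\max\phi\le Ct/\sigma$. ∎

**Lemma V.2.** *Let $Q\ge1$ and $\eta=c/Q$ for a suitable $c$, and suppose that $\eta\sigma\varepsilon\ge1$. Let $\mathcal D$ be any random set of deep records, and let $g_1,g_2,\dots$ be the edge lengths of its path. Then*

$$
\frac{E\mathcal E}{(\eta\sigma\varepsilon)^2}\ge E|\mathcal D|\log Q-2E\sum_i\log(1+g_i)-\log2 .
$$

*Proof.* Give each edge the weight

$$
\frac{Q}{(1+g)^2}\exp\Big(-\frac{V^2}{(\eta\sigma\varepsilon)^2g}\Big).
$$

Let $\Omega$ be the sum, over all paths from the source including the empty one, of the product of the edge weights. Along a fixed path the weights are independent, since they involve disjoint sets of arrivals and supplies.

Consider the edges of length $g$ that leave a fixed vertex. For each of them, $G(k,b)-G(k',b')$ is Poisson. Raising $b$ by one adds a cohort with at least $M$ arrival periods, so it raises the mean by at least $\alpha M\ge\sigma\varepsilon$. By Lemma V.1 with $t=\eta\sigma\varepsilon\sqrt g$, the total expected weight leaving any vertex is at most

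$$
\sum_{g\ge1}\frac{Q}{(1+g)^2}\,C\eta\sqrt g\le\frac12 .
$$

Therefore $E\Omega\le2$, and $E\log\Omega\le\log2$. On the other hand, $\Omega$ is at least the weight of the path of $\mathcal D$. Taking logarithms and using (9) proves the lemma. ∎

### B. Theoretical Analysis

We now show that deep records cannot be avoided. Write $P_i=P_i^M$, with $P_i=0$ for $i\le0$, and write $\Delta=\Delta_M\in[\sigma\varepsilon,2\kappa\sigma\varepsilon]$. Let $\mathcal R$ be the set of ladder times of $(\xi_i-P_i+\Delta/2)$. This set does not depend on the prices, and Lemma III.1 applies to it with $\delta=\Delta/(2\sigma)=\Theta(\varepsilon)$.

Call $k$ *regular* if

$$
\sum_{(j,j+M]}P_i\le2\Delta M+\Delta(k-j)/8\qquad\text{for all integers }j\le k .
$$

A Poisson variable with mean at most $\nu$ exceeds $2\nu+x$ with probability at most $e^{-\nu/4-x}$. So $k$ fails to be regular with probability at most $9e^{-M/4}\le\varepsilon^2$.

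**Lemma V.3.** *Suppose that $k\in\mathcal R$ is regular, that $k\ge M$, and that $k$ is not $\Delta/4$-exceptional for $(e_i)$. Then $k$ is a deep record, or $X_k\le71\Delta M$.*

*Proof.* Since $A(i)-u_i=\xi_i-e_i$, the hypotheses give

$$
\sum_{(j,k]}(A(i)-P_i-u_i)<-\Delta(k-j)/4\qquad(0\le j<k). \tag{10}
$$

Let $j\le k$ be the last record up to period $k$. No member of a cohort $b\le h_j$ is left waiting after period $j$, and all cuts in $(j,k]$ are below $h_j$. Hence everyone served in $(j,k]$ arrived in $(j,k]$ and belongs to a cohort $b\le h_j$.

Suppose first that $h_j\le j-M$. Then nobody counted in $P_i$ with $i>j$ is served in $(j,k]$. The left side of (10) is nonnegative, which forces $j=k$. So $k$ is a deep record.

Suppose instead that $h_j>j-M$. Since $h_j\le j$, nobody counted in $P_i$ with $i>j+M$ is served in $(j,k]$. By regularity, the left side of (10) is at least $-2\Delta M-\Delta(k-j)/8$. Thus $k-j\le16M$.

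Everyone waiting after period $j$ belongs to a cohort $b>j-M$, so $X_j\le\sum_{(j-M,j]}P_i$. Also, (10) gives $X_k-X_j\le\sum_{(j,k]}P_i$. Applying regularity to 17 blocks of length $M$, we obtain

$$
X_k\le\sum_{(k-17M,k]}P_i\le17\,(2+17/8)\,\Delta M\le71\Delta M. \qquad ∎
$$

**Lemma V.4.** *There are constants $\beta,c_1>0$ with the following property. If $E\mathcal E\le\beta\sigma^2\varepsilon^3K$, then the set $\mathcal D$ of deep records in $\mathcal R$ satisfies $E|\mathcal D|\ge c_1\varepsilon K$.*

*Proof.* Let $L=\lceil\varepsilon^{-3}\rceil$. By (2), the interval $[M,K-L]$ contains at least $K/2$ periods. Call such a period $k$ a *candidate* if

$$
k\in\mathcal R\qquad\text{and}\qquad\sum_{(k,k+L]}\xi_i\le-73\Delta M .
$$

These two events are independent. The first has probability at least $c\varepsilon$. The second has probability at least $c$ by the Berry–Esseen theorem, because $\Delta M\le C\sigma\sqrt L$. So the expected number of candidates is at least $2c_1\varepsilon K$ for some constant $c_1>0$.

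We discard three kinds of candidates.

1. Those that are not regular. Their expected number is at most $\varepsilon^2K$.
2. Those that are $\Delta/4$-exceptional for $(e_i)$. By Lemma III.2, their expected number is at most $16\beta\varepsilon K$.
3. Those with $\sum_{(k,k+L]}|e_i|>\Delta M$.

To count the third kind, let $n_i=|\mathcal R\cap[i-L,i)|$. For $k\le k'$ we have $\Pr(k,k'\in\mathcal R)=p_kp_{k'-k}$, where $p_0=1$. Lemma III.1 therefore gives

$$
En_i^2\le C(\varepsilon L+\sqrt L)^2\le C\varepsilon^{-4}.
$$

By the Cauchy–Schwarz inequality, the expected number of the third kind is at most

$$
\frac{E\sum_{i\le K}n_i|e_i|}{\Delta M}\le\frac{\sqrt{C\varepsilon^{-4}K}\,\sqrt{\beta\sigma^2\varepsilon^3K}}{\sigma\varepsilon^{-3/2}}\le C\sqrt\beta\,\varepsilon K .
$$

For small $\beta$ and $\varepsilon$, at least $c_1\varepsilon K$ candidates remain in expectation. For each of them, (1) and $X_{k+L}\ge0$ give

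$$
X_k\ge\sum_{(k,k+L]}(e_i-\xi_i)\ge72\Delta M .
$$

By Lemma V.3, each is a deep record. ∎

**Theorem V.5.** *The expected MSE of the optimal algorithm is at least $c\min\{\sigma^2,\alpha^{6/7}\sigma^{8/7}\}$.*

*Proof.* First let $\varepsilon$ be small. We may assume that $E\mathcal E\le\beta\sigma^2\varepsilon^3K$, so that Lemma V.4 applies.

Each gap of $\{0\}\cup\mathcal D$ is a sum of consecutive gaps of $\{0\}\cup\mathcal R$, and $\log(1+x)$ is subadditive. By Lemma III.1,

$$
E\sum_i\log(1+g_i)\le C\sum_{k=0}^{K-1}p_k\le C\varepsilon K .
$$

Since $\varepsilon K\ge1$, we can choose a constant $Q$ for which the right side in Lemma V.2 is at least $\varepsilon K$. This fixes $\eta$. The condition $\eta\sigma\varepsilon\ge1$ holds for small $\varepsilon$, because $\sigma\varepsilon\ge\varepsilon^{-5/2}$. We conclude that $E\mathcal E\ge\eta^2\sigma^2\varepsilon^3K$.

Now let $\varepsilon\ge\varepsilon_0$, so that $\alpha\ge c\sigma$. For a fixed sequence of cuts, the errors $e_k$ are independent and each $u_k$ is Poisson. Given the earlier cuts, raising $h_k$ by one raises the mean of $u_k$ by at least $\alpha$. Let $t=c_2\sigma$, where the constant $c_2$ is so small that the bound of Lemma V.1 with $d=\alpha$ is at most $\exp(-1)$.

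If $t\ge1$, we sum over $h_K,h_{K-1},\dots,h_1$ in turn and obtain

$$
E\sum_{h_1,\dots,h_K}\exp(-\mathcal E/t^2)\le\exp(-K).
$$

Jensen's inequality gives $E\min\mathcal E\ge t^2K$.

If $t<1$, then $\mu\le\sigma^2\le C$. Since $\alpha_1\ge1$, each period has $A_1(k)\ge3\mu/2+1$ with probability at least $c$. In that case $e_k\ge1$ at every price. Hence $E\mathcal E\ge c\sigma^2K$ here as well. ∎

## VI. Comparison with Other Approaches

Under any uniform price, the consumption from period $N$ onward is Poisson with mean $\mu$. Its long-run expected MSE is therefore $\sigma^2$. By Theorems IV.4 and V.5, optimal pricing leaves a fraction

$$
\Theta\big(\min\{1,(\alpha/\sigma)^{6/7}\}\big)
$$

of this error, whether or not the future is known. Two cases are of particular interest.

- For a constant supply, the fraction is $\Theta(\min\{1,(\alpha/N)^{3/7}\})$. A larger population thus weakens the price signal. Once $\alpha\ge N$, no price sequence improves on uniform pricing by more than a constant factor.
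- For a supply whose standard deviation is proportional to its mean, the fraction is $\Theta(N^{-6/7})$ for every $\alpha\ge1$.

Our last result shows what changes if the provider observes less or controls more.

**Theorem VI.1.** *Let the supply be constant, and let $N\ge2$.*

1. *If each price depends only on the past aggregate consumption, the expected MSE is at least $\mu(1-N/K)$.*
2. *If the provider can schedule individual consumers, an online algorithm has long-run expected MSE $O(1)$.*

*Proof.* For the first claim, condition on the past consumption. The arrival counts not yet served remain independent Poisson variables, so $u_k$ is conditionally Poisson. Its conditional variance equals its conditional mean, and hence $Ee_k^2\ge Eu_k$. Finally, $\sum_kEu_k\ge\mu(K-N)$.

For the second claim, compute $Z_k$ with $B=(\mu-\alpha_1)/2\ge c\mu$, so that $a\le C$. In each period, serve everyone except $\min\{\lfloor Z_k\rfloor,A(k)-A_1(k)\}$ of the new arrivals who are able to wait. A Chernoff bound gives $Eq_k^2\le1+B^2e^{-cB}\le C$. The claim follows from (4) and Lemma IV.1. ∎

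**TABLE I.** Long-run expected MSE for a constant supply and $\alpha_n=\alpha\in[1,N]$.

| Approach | MSE |
|---|---|
| Uniform pricing, or the best pricing from meter readings alone | $\alpha N$ |
| Backlog-Tracking heuristic (online) | $\Theta(\alpha^{10/7}N^{4/7})$ |
| Optimal pricing (future known) | $\Theta(\alpha^{10/7}N^{4/7})$ |
| Direct load control | $O(1)$ |

## VII. Conclusion

We determined, up to constant factors, how well a single price can match Poisson demand to supply under threshold policies. The optimum balances the smoothing provided by a backlog against the blocks that the backlog creates. Observing the waiting consumers changes the order of the error, whereas knowing the future changes it by at most a constant factor. Our constants are not optimized, and we have not tested the heuristic on consumption data. Sharp constants, heterogeneous demands, and strongly unequal arrival rates remain open.

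## Appendix

*Proof of Lemma III.1.* Let $R_n=\zeta_1+\dots+\zeta_n$. The ladder times are the strict new minima of this walk, so their gaps $g$ are i.i.d. By time reversal, $p_k=\Pr(R_1<0,\dots,R_k<0)$, which is nonincreasing in $k$.

For $0\le z<1$, let $\Psi(z)=\sum_{n\ge1}z^n\Pr(R_n\ge0)/n$. The Sparre Andersen identities [10, Section XII.7] state that

$$
\sum_{k\ge0}\Pr(g>k)z^k=e^{\Psi(z)},\qquad\sum_{k\ge0}p_kz^k=\frac{e^{-\Psi(z)}}{1-z}.
$$

Up to a shift, $\zeta_i$ is a Poisson variable with mean $\mu-\Delta_J\ge\mu/2$, minus $S(i)$. Its variance lies in $[\sigma^2/2,\sigma^2]$, and its third absolute central moment is at most $C\sigma^3$. The Berry–Esseen theorem [10, Section XVI.5] therefore gives

$$
\Pr(R_n\ge0)=\Phi(-\delta'\sqrt n)+O(n^{-1/2}),
$$

where $\Phi$ is the standard normal distribution function and $\delta'\in[\delta,\sqrt2\delta]$.

Take $z=e^{-1/k}$. For $n\le\min\{k,\delta^{-2}\}$, we have

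$$
z^n\Pr(R_n\ge0)=\tfrac12+O(n/k+\delta\sqrt n+n^{-1/2}).
$$

The remaining terms of $\Psi(z)$ sum to $O(1)$, because $\Phi(-x)\le e^{-x^2/2}$. Hence

$$
\Psi(e^{-1/k})=\tfrac12\log\min\{k,\delta^{-2}\}+O(1).
$$

The $k$-th term of a nonnegative nonincreasing sequence is at most $e/k$ times its generating function at $e^{-1/k}$. This yields $p_k\le C(\delta+k^{-1/2})$ and $\Pr(g>k)\le Ck^{-1/2}$. The latter implies $E\log(1+g)\le C$. Finally,

$$
p_k\ge\lim_{n\to\infty}p_n=\lim_{z\uparrow1}e^{-\Psi(z)}\ge c\delta. \qquad ∎
$$

*Proof of Lemma III.2.* Take the last exceptional period $k\le K$ and an interval $(j,k]$ that witnesses it. Repeat among the periods up to $j$. The chosen intervals are disjoint and cover all exceptional periods. By the Cauchy–Schwarz inequality, each chosen interval $I$ satisfies $|I|\le y^{-2}\sum_{i\in I}x_i^2$. Summing over the intervals proves the lemma. ∎
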